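\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Analysis of the last iterate of greedy kernel algorithms:\\
Convergence rates and their failure for Gaussian and Mat\'ern kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bounds by which $f$-greedy kernel interpolation outperforms $P$-greedy on the whole
native space control only the best iterate in a block of iterations. We study the iterate that is
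actually returned after $n$ steps, in the uniform norm and in the worst case over the unit ball of
the native space.

For the Gaussian kernel on a convex body of dimension $d\ge2$, we prove that this worst-case error
of $f$-greedy does not tend to zero. In the same setting, all iterates of every $\beta$-greedy
algorithm with $\beta<1$, including $f\cdot P$-greedy, converge at the rate $\exp(-cn^{1/d}\log n)$.

For Mat\'ern kernels the threshold is the smoothness $\nu=1$. If $\nu<1$, all $f$-greedy iterates
converge at an algebraic rate on any compact set. If $d\ge2$, the domain has interior points and
the shape parameter is large enough, then the worst-case error is infinitely often at least
$c/\log n$ for $\nu=1$, and it does not tend to zero for $\nu>1$.

In these lower bounds the target depends on $n$. For Mat\'ern kernels of integer Sobolev order with
$\nu\ge1$, on domains with interior points in dimension $d\le2$, we also construct one fixed target
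for which $f$-greedy is infinitely often worse than $P$-greedy by a power of $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Greedy algorithms are a standard way to build small kernel models from large data sets. They are
often run with a fixed budget of $n$ centers, and the last interpolant is returned. This paper is
about the accuracy of that interpolant.

We first fix the notation. Let $\Omega\subset\R^d$ be compact and let $k$ be a continuous, strictly
positive definite kernel on $\R^d$ with $k(x,x)=1$. Its native space on $\R^d$ is denoted by $\Hk$,
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Restriction maps the unit ball
of $\Hk$ onto that of the native space on $\Omega$, so all targets may be taken in $\Hk$. For
distinct points $X_n=\{x_1,\dots,x_n\}\subset\Omega$, let $\Pi_n$ be the orthogonal projection onto
the span of $k(\cdot,x_1),\dots,k(\cdot,x_n)$. The interpolant of $f\in\Hk$, its residual and the
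power function are
\[
s_n=\Pi_nf,\qquad r_n=f-s_n,\qquad P_n(x)=\|k(\cdot,x)-\Pi_nk(\cdot,x)\|.
\]
Equivalently, $P_n(x)$ is the largest value of $|u(x)|$ over all $u$ with $\|u\|\le1$ that vanish
on $X_n$. We abbreviate
\[
e_n=\|r_n\|_{L^\infty(\Omega)},\qquad p_n=P_n(x_{n+1}).
\]

Wenzel, Santin and Haasdonk \cite{WSH} introduced the $\beta$-greedy algorithms, which start from
$X_0=\emptyset$ and choose
\begin{equation}\label{eq:rule}
x_{n+1}\in\operatorname*{argmax}_{x\in\Omega\setminus X_n}|r_n(x)|^\beta P_n(x)^{1-\beta}.
\end{equation}
We consider $\beta\in[0,1]$. This range contains
\begin{enumerate}[label=\roman*.,nosep]
\item $P$-greedy \cite{DSW}, for $\beta=0$,
\item $f\cdot P$-greedy \cite{Dutta}, for $\beta=1/2$,
\item $f$-greedy \cite{SW}, for $\beta=1$.
\end{enumerate}
Ties are resolved by an arbitrary fixed rule that depends only on the previous points and on the
set of maximizers. If $e_n=0$, the algorithm stops and all later errors are zero.

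The main result of \cite{WSH} is that the use of the target gains a factor $n^{-\beta/2}$, up to a
logarithm, over the algebraic rates of fixed points. This result and its refinements bound
$\min_{n<i\le2n}e_i$, since the errors $e_i$ need not decrease. They leave open the behaviour of
\[
W_n(\beta)=\sup\{e_n:\ f\in\Hk,\ \|f\|\le1\},
\]
which is the best constant in an estimate $\|f-s_n\|_{L^\infty(\Omega)}\le W_n(\beta)\|f\|$. One
might expect that the minimum is an artifact of the proof, or that removing it costs at most the
factor that was gained. We show that for $f$-greedy with the most common smooth kernels it can cost
the entire rate, and we locate the transition.

Section \ref{sec:background} collects the background, and Section \ref{sec:step} isolates the
mechanism by which one step can raise an arbitrarily small error to order one.

Section \ref{sec:gauss} treats the Gaussian kernel, with any shape parameter, on a convex body
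(a compact convex set with interior points). Theorems \ref{th:gausspos} and \ref{th:gaussneg} give
\[
W_n(\beta)\le C\exp(-cn^{1/d}\log n)\quad\text{if }\beta<1,\qquad\qquad
\limsup_{n\to\infty}W_n(1)>0\quad\text{if }d\ge2 .
\]
On a box of dimension $d\ge2$ we even have $W_n(1)\ge c>0$ for all large $n$. Thus $f\cdot P$-greedy
has a guarantee that $f$-greedy lacks.

Section \ref{sec:matern} treats $f$-greedy for the Mat\'ern kernel of smoothness $\nu$, whose native
space is $H^\tau(\R^d)$ with $\tau=\nu+d/2$. If $\nu<1$, then $W_n(1)$ decays algebraically on every
compact set, with an exponent that we do not compute (Theorem \ref{th:matpos}). If $d\ge2$ and
$\Omega$ contains a sufficiently long segment centered at an interior point, then for infinitely
many $n$ (Theorem \ref{th:matneg})
\[
W_n(1)\ge c/\log n\quad\text{if }\nu=1,\qquad\qquad W_n(1)\ge c\quad\text{if }\nu>1 .
\]

The targets in these lower bounds depend on $n$. Section \ref{sec:example} gives a weaker lower
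bound for one fixed target, when $\tau$ is an integer and $\nu\ge1$. Section \ref{sec:conclusion}
lists what remains open.

\section{Background results on kernel interpolation}\label{sec:background}

The letters $c,C$ denote positive constants whose values may vary, and $A\asymp B$ means
$cB\le A\le CB$. Balls $B(x,r)$ are open, and $\|\cdot\|_\infty$ is the supremum norm over the whole
space. We set the shape parameter to one, since multiplying it by a factor is the same as dilating
$\Omega$ by that factor.

\subsection{Interpolation by Gaussian and Mat\'ern kernels}\label{sec:kernels}

Both families have the form $k(x,x')=\phi(|x-x'|)$, where $\phi$ is smooth with $\phi'<0$ on
$(0,\infty)$.

For the \emph{Gaussian kernel}, $\phi(r)=\e^{-r^2/2}$. The functions
$x^\alpha\e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\Hk$. By the reproducing
property, for every unit vector $\mathbf n$,
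\begin{equation}\label{eq:deriv}
\|\partial_{\mathbf n}^mu\|_\infty\le|\phi^{(2m)}(0)|^{1/2}\|u\|\le2^{m/2}\sqrt{m!}\,\|u\|.
\end{equation}

For the \emph{Mat\'ern kernel} of smoothness $\nu>0$,
\begin{equation}\label{eq:matern}
\phi(r)=\phi_\nu(r)=\frac1{\Gamma(\nu)}\int_0^\infty\e^{-q-r^2/(4q)}q^{\nu-1}\,dq .
\end{equation}
Here $\Hk=H^\tau(\R^d)$ with $\tau=\nu+d/2$. The inner product is $\langle u,v\rangle=(Lu,v)$, where
$(\cdot,\cdot)$ is the $L^2$ pairing and $L$ is the multiple of $(1-\Delta)^\tau$ with
$Lk(\cdot,x)=\delta_x$. We fix a smooth bump $\psi\ge0$ with compact support in $B(0,1)$, such that
$\psi(x)=1-|x|^2$ for $|x|\le1/2$ and $\psi\le3/4$ elsewhere. The following facts are standard
\cite{Stein,Triebel,Wendland}.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} For $0<r\le1/2$, the quantity $1-\phi(r)$ is at most $Cr^{2\nu}$ if $\nu<1$, at most
$Cr^2\log(1/r)$ if $\nu=1$, and at most $Cr^2$ if $\nu>1$.
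\item\label{M2} Away from the diagonal, the kernel of $L$ is bounded by $C|x-x'|^{-d-2\tau}$.
\item\label{M3} For $0<h\le1$ we have $\|\psi(\cdot/h)\|\asymp h^{-\nu}$ and
$\|L[\psi(\cdot/h)]\|_{L^1}\le Ch^{-2\nu}$.
\item\label{M4} $\Hk$ embeds into the Besov space $B^\nu_{\infty,2}$. In particular,
\begin{align}
\sum_{j\ge0}4^{j\nu}\sup_{|x|\le2^{2-j}}|u(x)-u(0)|^2&\le C\|u\|^2&&\text{if }\nu<1,\label{eq:besov}\\
|u(x)-u(x')|&\le C\|u\|_\infty^{1-\frac1{2\nu}}\|u\|^{\frac1{2\nu}}|x-x'|^{1/2}
&&\text{if }\nu\ge1.\label{eq:GN}
\end{align}
\end{enumerate}

\subsection{Greedy kernel interpolation}

The results closest to ours are the following.
\begin{enumerate}[label=\roman*.]
\item For $P$-greedy every iterate is controlled, because the power function decreases. For Mat\'ern
kernels, $W_n(0)\le Cn^{-\nu/d}$ \cite{SH,WSHnl}.
\item For $\beta>0$, the bounds of \cite{WSH} were sharpened in \cite{SWH} with the entropy method of
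\cite{LS}; see \cite{HSWW} for generalized interpolation. For Mat\'ern kernels and $\beta=1$ they
read $\min_{n<i\le2n}e_i\le Cn^{-\tau/d}\|f\|$. All of them contain a minimum.
\item For each fixed $f$, Albrecht and Iske \cite[Theorem 4.4]{AI} prove convergence in the native
space on $\Omega$. Hence $e_n\to0$, but without a rate.
\item Karvonen and Santin \cite{KS} obtain rates in the native norm that hold for every $n$. They
require a more regular target, namely a kernel mean embedding or an element of an associated
interpolation space, and so they do not bound $W_n$.
\end{enumerate}

We use two tools from this theory. The first is the update by the orthonormal Newton basis,
\begin{equation}\label{eq:newton}
r_{n+1}=r_n-\frac{r_n(x_{n+1})}{p_n}\,v_{n+1},\qquad
v_{n+1}=\frac{k(\cdot,x_{n+1})-\Pi_nk(\cdot,x_{n+1})}{p_n}.
\end{equation}
Note that $p_n\le1$ and $\|v_{n+1}\|_\infty\le1$. The second is a special case of
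\cite[Theorem 1]{WSH}, which builds on \cite{DPW}. If $d_m$ is the Kolmogorov $m$-width of
$\{k(\cdot,x):x\in\Omega\}$ in $\Hk$, then every sequence of points in $\Omega$ satisfies
\begin{equation}\label{eq:width}
\min_{1\le i\le2m}p_i\le\sqrt{2d_m}.
\end{equation}

\section{Analysis of a single greedy step}\label{sec:step}

For $d\ge2$ we write $x=(t,y)\in\R\times\R^{d-1}$ and call $\R\times\{0\}$ \emph{the axis}. The next
lemma describes what happens when the first point is selected off the axis.

\begin{lemma}\label{lem:step}
Let $k$ be a Gaussian or Mat\'ern kernel and let $h>0$. Assume that $X_n$ lies on the axis and that
$x_{n+1}=(t,y)$ with $0<|y|\le h/2$. Put $z_\pm=(t,\pm hy/|y|)$ and assume $f(z_+)=f(z_-)$. Then
\[
\max_\pm|r_{n+1}(z_\pm)|\ge c_h\,\frac{|r_n(x_{n+1})|\,|y|}{P_n(t,0)^2+1-\phi(|y|)},
\]
where $c_h>0$ depends only on $h$ and $\phi$.
\end{lemma}

\begin{proof}
All functions in the range of $\Pi_n$ are even in the second variable. Hence $r_n(z_+)=r_n(z_-)$,
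and \eqref{eq:newton} gives
\[
|r_{n+1}(z_+)-r_{n+1}(z_-)|=\frac{|r_n(x_{n+1})|}{p_n^2}\bigl(\phi(h-|y|)-\phi(h+|y|)\bigr).
\]
The bracket is at least $2|y|\min_{[h/2,3h/2]}|\phi'|$. By the triangle inequality in $\Hk$,
$p_n\le P_n(t,0)+(2-2\phi(|y|))^{1/2}$.
\end{proof}

Suppose that $1-\phi(r)\le Cr^2$. If the three numbers $|r_n(x_{n+1})|$, $P_n(t,0)$ and $|y|$ are
comparable, then the next error is of order one, however small they are. The difficulty is to find a
target of bounded norm for which the exact rule \eqref{eq:rule}, with the whole domain at its
disposal, stays on the axis for many steps and then leaves it by just this amount.

\section{Analysis of greedy algorithms for the Gaussian kernel}\label{sec:gauss}

Throughout this section $k$ is the Gaussian kernel and $\Omega$ is a convex body.

\subsection{Convergence rates for $\beta<1$}

Let $D$ be the diameter of $\Omega$ and put $\delta_m=2(6D)^m/\sqrt{m!}$. For $0<A\le1$, let $m(A)$
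be the least $m\ge1$ with $\delta_m\le A/4$. Since $\delta_m\le C\e^{-m}$, we have
$m(A)\le C\log(3/A)$.

\begin{lemma}\label{lem:remez}
Let $\|u\|\le1$ and $A=\|u\|_{L^\infty(\Omega)}>0$, and put $m=m(A)$. For $x,z\in\Omega$ let
$U(\theta)=u(x+\theta(z-x))$.
\begin{enumerate}[label=\alph*),nosep]
\item If $|u(x)|=A$, then $|U|\ge A/2$ on $[0,1/(10m^2)]$.
\item If $|u(z)|=A$, then $\max_{[0,\lambda]}|U|\ge\frac34A(\lambda/4)^m$ for $0<\lambda\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the Taylor polynomial of $U$ at $0$ of degree $m-1$. By \eqref{eq:deriv},
\[
|U(\theta)-T(\theta)|\le(\sqrt2D\theta)^m/\sqrt{m!}\le A/4\qquad\text{on }[0,1].
\]
Thus $|T|\le5A/4$ on $[0,1]$, and Markov's inequality gives $|T'|\le5m^2A/2$ there. Since
$T(0)=U(0)$, this proves a). Chebyshev's extremal property gives
$|T(1)|\le(4/\lambda)^m\max_{[0,\lambda]}|T|$. Hence
$A\le(4/\lambda)^m\max_{[0,\lambda]}|U|+\delta_m$, which proves b).
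\end{proof}

\begin{theorem}\label{th:gausspos}
For the Gaussian kernel on a convex body $\Omega\subset\R^d$ and $0\le\beta<1$, there are $c,C>0$
such that $W_n(\beta)\le C\exp(-cn^{1/d}\log n)$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Let $\|f\|\le1$, let $n$ be large, and assume $e_n>0$. Put $M=m(e_n)$. It suffices to prove
$M\ge cn^{1/d}$, because then $e_n<4\delta_{M-1}\le C\exp(-cn^{1/d}\log n)$. We may thus assume
$M\le n$.

Fix $i<n$. Let $x$ and $z$ maximize $|r_i|$ and $|r_n|$ on $\Omega$, respectively. We apply part a)
of Lemma \ref{lem:remez} to $r_i$, and part b) to $r_n$ with $\lambda=1/(10m(e_i)^2)$. This yields a
point $x'\in\Omega$ with
\[
|r_i(x')|\ge e_i/2,\qquad P_i(x')\ge|r_n(x')|\ge\tfrac34e_n\bigl(40\,m(e_i)^2\bigr)^{-M}.
\]
Here we used that $r_n$ vanishes on $X_i$ and that $\|r_n\|\le1$. The selection rule gives
$e_i^\beta p_i^{1-\beta}\ge(e_i/2)^\beta P_i(x')^{1-\beta}$. As $\beta<1$, we get
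$p_i\ge2^{-\beta/(1-\beta)}P_i(x')$.

Let $\ell=\max_{i\le n}\log(3/e_i)$. We have $m(e_i)\le C\ell$, and $e_n\ge4\delta_M$ gives
$\log(3/e_n)\le CM\log(2M)$. Therefore
\begin{equation}\label{eq:plower}
\log(2/p_i)\le CM\log(2n\ell)\qquad\text{for all }i<n .
\end{equation}
By \eqref{eq:newton}, $e_{i+1}\le2e_i/p_i$. It follows that
\[
\ell\le\log(3/e_n)+\sum_{i<n}\log(2/p_i)\le Cn^2\log(2n\ell),
\]
so $\ell\le Cn^3$. Now \eqref{eq:plower} reads $\log(2/p_i)\le CM\log n$ for all $i<n$.

On the other hand, Taylor expansion of $x\mapsto k(\cdot,x)$ and \eqref{eq:deriv} show that
$d_m\le\delta_q$ whenever $m\ge q^d$. By \eqref{eq:width}, some $i<n$ has
$\log(2/p_i)\ge cn^{1/d}\log n$. Hence $M\ge cn^{1/d}$.
\end{proof}

\subsection{The $f$-greedy algorithm on an interval}

We now work on $[-a,a]\subset\R$, and constants may depend on $a$. For distinct nodes
$t_1,t_2,\dots$ in this interval we put
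\[
\omega_i(z)=\prod_{j\le i}(z-t_j),\qquad S_i=\sum_{j\le i}t_j,\qquad
g_z(t)=\e^{zt-t^2/2}\quad(z\in\C).
\]
With $u$ uniformly distributed on the unit sphere of $\C^{i+1}$, we define the random variable
\[
\xi_i(t)=\sum_{j\le i}t_j|u_j|^2+t|u_{i+1}|^2 .
\]
The next lemma rests on the Harish-Chandra--Itzykson--Zuber formula \cite{HC,IZ}. Its use for
Gaussian interpolation is due to Yarotsky \cite{Yarotsky}.

\begin{lemma}\label{lem:hciz}
For $t\in[-a,a]$ there is a function $\varpi=\varpi(u)$ with values in $[\e^{-2a^2},\e^{2a^2}]$ such
that, for all $z\in\C$,
\[
(g_z-\Pi_ig_z)(t)=\e^{-t^2/2}\,\frac{\omega_i(t)}{i!}\,G_i(t,z),\qquad
G_i(t,z):=\omega_i(z)\,\E\bigl[\varpi\,\e^{z\xi_i(t)}\bigr].
\]
In particular, $P_i(t)\asymp|\omega_i(t)|/\sqrt{i!}$.
\end{lemma}

\begin{proof}
For $m\times m$ matrices let $J(X,Y)$ be the Haar average of $\exp\tr(XUYU^*)$ over the unitary
group. If $X,Y$ are diagonal with entries $\lambda_p,\mu_q$, the cited formula states
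\[
\det(\e^{\lambda_p\mu_q})_{p,q=1}^m
=\frac{\prod_{p<q}(\lambda_q-\lambda_p)(\mu_q-\mu_p)}{0!\,1!\cdots(m-1)!}\,J(X,Y).
\]
Take $T=\operatorname{diag}(t_1,\dots,t_i)$, $X=\operatorname{diag}(T,t)$ and
$Y=\operatorname{diag}(T,z)$. The number $\e^{t^2/2}(g_z-\Pi_ig_z)(t)$ is a Schur complement, namely
the determinant for $(X,Y)$ divided by the one for $(T,T)$. So it equals
$\omega_i(t)\omega_i(z)J(X,Y)/(i!\,J(T,T))$.

Conditioning on the last column $u$ of $U$ gives $J(X,Y)=\E[\e^{z\xi_i(t)}J(X_u,T)]$, where $X_u$ is
the compression of $X$ to $u^\perp$. The eigenvalues of both $X_u$ and $T$ interlace those of $X$.
Hence their ordered lists differ by at most $2a$ in the $\ell^1$ norm. Since $J$ is invariant under
unitary conjugation and the diagonal entries of $UTU^*$ lie in $[-a,a]$, the ratio
$\varpi=J(X_u,T)/J(T,T)$ lies in the stated interval. The last claim is the case $z=t$.
\end{proof}

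We need two properties of $\xi_i(t)$. First, it is a $2a$-Lipschitz function of $u$ with mean
$(S_i+t)/(i+1)$. Jensen's inequality and concentration on the sphere \cite{Ledoux} give
\begin{equation}\label{eq:conc}
1\le\E\exp\Bigl(\lambda\Bigl(\xi_i(t)-\frac{S_i+t}{i+1}\Bigr)\Bigr)\le\e^{C\lambda^2/i}
\qquad(\lambda\in\R,\ i\ge1).
\end{equation}
Second, $\xi_i(t)=\theta t+(1-\theta)\xi'$, where $\theta=|u_{i+1}|^2$ has density
$i(1-\theta)^{i-1}$ on $[0,1]$, and $\xi'$ is independent of $\theta$ and distributed as
$\xi_{i-1}(t_i)$. Note that $|\xi_i(t)-\xi'|\le2a\theta$. If $R>0$ and $i\ge4aR+2$, then
$\E\,\e^{2aR\theta}\le4$, and so $\E\,\e^{-2aR\theta}\ge1/4$. Therefore
\begin{equation}\label{eq:Grec}
G_i(t,R)\asymp R\,G_{i-1}(t_i,R)\qquad\text{if }R\ge2a\text{ and }i\ge4aR+2 .
\end{equation}

The nodes $t_1,\dots,t_n$ are called \emph{$\gamma$-Leja points} if
$|\omega_i(t_{i+1})|\ge\gamma\max_{[-a,a]}|\omega_i|$ for all $i<n$. Andrievskii and Nazarov
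\cite{AN} proved that, for each $\gamma\in(0,1]$, the Lebesgue constant of polynomial interpolation
in $n$ such points on an interval is at most $C_\gamma n^{C_\gamma}$.

\begin{lemma}\label{lem:leja}
For $\gamma$-Leja points and $n\ge2$ we have $|S_n|\le C_\gamma\log n$.
\end{lemma}

\begin{proof}
The polynomial $\omega_n$ is the interpolation error of the monic Chebyshev polynomial of degree
$n$, whose norm is $2(a/2)^n$. Hence $V(\theta)=\log|\omega_n(a\cos\theta)|-n\log(a/2)$ is at most
$C_\gamma\log n$. The expansion
$\log|2\cos\theta-2\cos\theta'|=-2\sum_{m\ge1}m^{-1}\cos m\theta\cos m\theta'$ shows that
$\int_0^\pi V=0$ and $\int_0^\pi V\cos\theta=-\pi S_n/a$. Thus
\[
\frac{\pi|S_n|}a=\Bigl|\int_0^\pi(\max V-V)\cos\theta\,d\theta\Bigr|\le\pi\max V.\qedhere
\]
\end{proof}

We can now construct a run in which a late step removes a fixed share of the native norm, and the
error at that step is smaller than all previous ones.

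\begin{prop}\label{prop:1d}
There are $m_0\in\mathbb N$ and $\gamma,c,C>0$, depending only on $a$, with the following property.
For every large $N$ there is $g$ with $\|g\|\le C$ such that every $f$-greedy run for $g$ on
$[-a,a]$ starts with $N-m_0+1$ points that are $\gamma$-Leja points. Moreover, its residuals
$\varrho_i=g-\Pi_ig$ and errors $\epsilon_i=\max_{[-a,a]}|\varrho_i|$ satisfy
\[
\epsilon_n\le\tfrac12\min_{i<n}\epsilon_i,\qquad\epsilon_n\ge c\max_{[-a,a]}P_n
\qquad\text{for }N-m_0-2\le n\le N-m_0 .
\]
\end{prop}

\begin{proof}
Put $R=2\sqrt N$ and $A=\sqrt{N!}\,R^{-N}\le2^{-N}$, and let
\[
g(t)=g_{a+1}(t)+A\,\e^{-t^2/2}\sum_{j=0}^N\frac{(Rt)^j}{j!}.
\]
The squared norm of the second term is $\sum_{j\le N}(4N)^{j-N}N!/j!\le4/3$, so $\|g\|\le C$. By
Cauchy's formula,
\[
g=g_{a+1}+Ag_R-\frac A{2\pi\mathrm i}\oint_{|z|=2R}g_z\,\frac{(R/z)^{N+1}}{z-R}\,dz .
\]
We call an index $i\le N$ \emph{good} if
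\[
\Theta_i:=\sup_{|t|\le a}\ \frac{2^{-N}\max_{|z|=2R}|G_i(t,z)|}{G_i(t,R)}\le\frac12 .
\]
In that case the contour integral contributes at most half as much to $\varrho_i$ as $Ag_R$ does.
Also $G_i(t,a+1)\asymp\omega_i(a+1)\ge1$. So Lemma \ref{lem:hciz} gives, for good $i$,
\begin{equation}\label{eq:res1d}
|\varrho_i(t)|\asymp\frac{|\omega_i(t)|}{i!}\,Q_i(t),\qquad Q_i(t):=\omega_i(a+1)+A\,G_i(t,R).
\end{equation}

\emph{Step 1: $Q_i$ is nearly constant.} If $i<4aR+2$, then
$AG_i(t,R)\le C2^{-N}(2R)^i\e^{aR}\le1$ for large $N$, and so $Q_i\asymp\omega_i(a+1)$. If
$i\ge4aR+2$, then \eqref{eq:Grec} applies. In both cases, for $i\ge1$ and $t,t'\in[-a,a]$,
\begin{equation}\label{eq:Q}
Q_i(t)\le CQ_i(t'),\qquad Q_i(t)\le CR\,Q_{i-1}(t_i).
\end{equation}
The first inequality also holds for $i=0$. With \eqref{eq:res1d}, it shows that
$|\omega_i(t_{i+1})|\ge\gamma\max|\omega_i|$ for every good $i$, where $\gamma$ depends only on $a$.

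\emph{Step 2: all $i\le N-m_0$ are good.} For $|z|\ge R$ and $i\le N$ we have
$\log|\omega_i(z)|=i\log|z|-\operatorname{Re}(S_i/z)+O(1)$, because $\sum_{j\le i}t_j^2/R^2\le a^2/4$.
Hence
\begin{equation}\label{eq:Theta}
\Theta_i\le C\,2^{i-N}\e^{2|S_i|/R}\sup_{|t|\le a}\ \max_{|\lambda|\le2R}
\frac{\E\,\e^{\lambda\xi_i(t)}}{\E\,\e^{R\xi_i(t)}} .
\end{equation}
The trivial bounds $|S_i|\le aN$ and $|\xi_i(t)|\le a$ give $\Theta_i\le2^{i-N}\e^{C\sqrt N}$. So all
$i\le N_1:=N-\lceil C_1\sqrt N\rceil$ are good, for a suitable $C_1$. By Step 1 and Lemma
\ref{lem:leja}, $|S_{N_1}|\le C\log N$. It follows that $|S_i|\le C\sqrt N$ for $N_1\le i\le N$. For
these $i$, \eqref{eq:conc} shows that all expectations in \eqref{eq:Theta} are comparable to one.
We obtain
\begin{equation}\label{eq:late}
\Theta_i\le C\,2^{i-N},\qquad G_i(t,R)\asymp R^i\qquad(N_1\le i\le N).
\end{equation}
This proves the claim with a constant $m_0$. The run cannot stop before step $N-m_0$, since
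$\epsilon_i>0$ at every good index.

\emph{Step 3: the two estimates.} We have $\max|\omega_i|\le2a\max|\omega_{i-1}|$. So
\eqref{eq:res1d} and \eqref{eq:Q} give $\epsilon_i\le(CR/i)\,\epsilon_{i-1}$ for $1\le i\le N-m_0$.
Let $n$ be as in the statement and $i<n$. Since $n!/i!\ge(n/\e)^{n-i}$,
\[
\epsilon_n/\epsilon_i\le(C\e R/n)^{n-i}\le\tfrac12
\]
for large $N$. Finally, Lemma \ref{lem:hciz}, \eqref{eq:res1d} and \eqref{eq:late} yield
\[
|\varrho_n(t)|\ge c\,\frac{AR^n}{\sqrt{n!}}\,P_n(t)
\ge c\Bigl(\frac{\sqrt n}R\Bigr)^{N-n}P_n(t)\ge c\,3^{-m_0-2}P_n(t).\qedhere
\]
\end{proof}

\subsection{The $f$-greedy algorithm in several variables}

\begin{theorem}\label{th:gaussneg}
For the Gaussian kernel on a convex body $\Omega\subset\R^d$ with $d\ge2$, there is $c>0$ such that
\[
\max\{W_n(1),W_{n+1}(1),W_{n+2}(1)\}\ge c\qquad\text{for all large }n .
\]
If $\Omega$ is a box, then $W_n(1)\ge c$ for all large $n$. Both statements remain true if the final
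error is measured in $L^1(\Omega)$.
\end{theorem}

\begin{proof}
After a rigid motion we have
\[
[-a,a]\times\{0\}\subset\Omega\subset[-a,a]\times\R^{d-1}.
\]
For a box we take the axis through the center, parallel to an edge. In general we take the axis
along a diameter, and arrange that $\Omega$ contains a point $(t_*,h_*\mathbf n)$ with $h_*>0$, where
$\mathbf n$ is the first unit vector of $\R^{d-1}$.

Let $g$ be given by Proposition \ref{prop:1d}. Run the algorithm for $g$ on $[-a,a]$, resolving ties
as our fixed rule does for subsets of the axis. Let $n$ be one of the three indices in the
proposition, and put
\[
\delta=\max_{|t|\le a}P_n(t,0)\le C(2a)^n/\sqrt{n!}.
\]
We need $(t_{n+1},\delta\mathbf n)\in\Omega$. For a box this holds for each of the three indices when
$N$ is large. In general, Markov's inequality shows that the $\gamma$-Leja points have mutual
distances at least $\gamma aN^{-2}$. Hence one of the three indices has
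$a-|t_{n+1}|\ge\gamma aN^{-2}/2$. By convexity, $\Omega$ contains $(t,\delta\mathbf n)$ whenever
$\delta\le h_*(a-|t|)/(2a)$. So this index works for large $N$.

With $\lambda=(1-\delta^2/2)^{-1}\in(1,2]$ and $y_1=y\cdot\mathbf n$, define
\[
f(t,y)=\Bigl(g(t)+\frac\lambda2\,y_1^2\,\varrho_n(t)\Bigr)\e^{-|y|^2/2}.
\]
The orthonormal basis of Section \ref{sec:kernels} shows that $\|f\|\le(1+\sqrt2)\|g\|\le C$. For
$i\le n$, interpolation of $f$ in $(t_1,0),\dots,(t_i,0)$ has the residual
\[
r_i(t,y)=\Bigl(\varrho_i(t)+\frac\lambda2\,y_1^2\,\varrho_n(t)\Bigr)\e^{-|y|^2/2}.
\]
If $i<n$, then $\epsilon_n\le\epsilon_i/2$. So for $(t,y)\in\Omega$ with $y\ne0$,
\[
|r_i(t,y)|\le\epsilon_i\,(1+|y|^2/2)\,\e^{-|y|^2/2}<\epsilon_i .
\]
Thus $|r_i|$ on $\Omega$ and $|\varrho_i|$ on the segment have the same maximizers. By induction,
the $f$-greedy algorithm for $f$ on $\Omega$ selects $(t_1,0),\dots,(t_n,0)$.

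The next residual is $r_n=\varrho_n(t)\,(1+\lambda y_1^2/2)\,\e^{-|y|^2/2}$. By the choice of
$\lambda$, the factor depending on $y$ is maximal exactly at $y=\pm\delta\mathbf n$. Since
$(t_{n+1},\delta\mathbf n)\in\Omega$, every maximizer $x_{n+1}=(t,y)$ has $|y|=\delta$, and
$|r_n(x_{n+1})|\ge\epsilon_n\ge c\delta$. Lemma \ref{lem:step} with $h=1$ gives
\[
\max_\pm|r_{n+1}(z_\pm)|\ge c\,\delta^2/(\delta^2+\delta^2/2)\ge c .
\]

The points $z_\pm$ may lie outside $\Omega$, but they lie in a fixed closed ball $B$. The set of all
$u\in\Hk$ with $\|u\|\le C$ and $\max_B|u|\ge c$ is compact for locally uniform convergence. Its
elements are analytic and nonzero, so none of them vanishes on $\Omega$. Hence $\|u\|_{L^1(\Omega)}$
is bounded below on this set, and $\|r_{n+1}\|_{L^1(\Omega)}\ge c$. Normalizing $f$ does not change
the selected points. As $N$ is an arbitrary large integer, the theorem follows.
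\end{proof}

For $d=1$, Lemma \ref{lem:hciz} gives $P_n\le C(2a)^n/\sqrt{n!}$ for arbitrary points. This completes
the classification.

\begin{cor}
For the Gaussian kernel on a convex body in $\R^d$ and $\beta\in[0,1]$, we have $W_n(\beta)\to0$ if
and only if $\beta<1$ or $d=1$. In these cases $W_n(\beta)\le C\exp(-cn^{1/d}\log n)$.
\end{cor}

\section{Analysis of the $f$-greedy algorithm for Mat\'ern kernels}\label{sec:matern}

From now on $k$ is the Mat\'ern kernel of smoothness $\nu$, and $\beta=1$.

\subsection{Convergence rates for $\nu<1$}

In this subsection $0<\nu<1$. Put $\rho_i=\min\{1,\dist(x_{i+1},X_i)\}$, with $\rho_0=1$. Then
\begin{equation}\label{eq:prho}
p_i\asymp\rho_i^\nu .
\end{equation}
The lower bound follows from \ref{M3}, and the upper bound from \ref{M1} by comparison with the
nearest node. The next two lemmas hold for arbitrary distinct points, without any assumption on
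their distribution.

\begin{lemma}\label{lem:data}
If $u\in\Hk$ vanishes on $X_m$ and $n\ge m$, then
\[
\|\Pi_{n+1}u\|^2\le C\,\|u\|^2_{L^\infty(\Omega)}\sum_{i=m}^np_i^{-2}.
\]
\end{lemma}

\begin{proof}
For $z\in Y:=X_{n+1}\setminus X_m$ let $q_z=\min\{1,\dist(z,X_{n+1}\setminus\{z\})\}$. The bumps
$\psi_z=\psi(2(\cdot-z)/q_z)$ have disjoint supports. Hence
\[
\Bigl\|\sum_{z\in Y}c_z\psi_z\Bigr\|_{H^\sigma}^2\le C\sum_{z\in Y}c_z^2\,q_z^{d-2\sigma}
\]
for integers $\sigma\ge0$, and by interpolation for $\sigma=\tau$. The function
$\sum_zu(z)\psi_z$ agrees with $u$ on $X_{n+1}$, so its norm is at least $\|\Pi_{n+1}u\|$.

It remains to bound $\sum_zq_z^{-2\nu}$. If $q_z<1$, assign to $z$ the later of the two points $z$
and a nearest neighbour of $z$. If $q_z=1$, assign $z$ itself. The assigned point $x_{i+1}$
satisfies $i\ge m$ and $\rho_i\le q_z$. A point of a finite set in $\R^d$ is a nearest neighbour of
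at most $C(d)$ others. So $\sum_zq_z^{-2\nu}\le C\sum_{i=m}^n\rho_i^{-2\nu}$, and \eqref{eq:prho}
concludes the proof.
\end{proof}

The second lemma says that the energy of a Newton basis function is concentrated at the scale
$\rho_m$. Its proof is a form of Widman's hole-filling argument \cite{Widman}.

\begin{lemma}\label{lem:decay}
There is $\theta=\theta(\nu,d)>0$ such that, for all $m\ge0$ and $\Lambda\ge1$, we can write
$v_{m+1}=v'+v''$, where $v''$ vanishes on $X_{m+1}$ and
\[
\|v'\|_\infty\le C(\Lambda\rho_m)^\nu,\qquad\|v''\|\le C\Lambda^{-\theta}.
\]
\end{lemma}

\begin{proof}
Write $v=v_{m+1}$. If $\Lambda\rho_m>1/4$, take $v''=0$. Otherwise move the node of $X_m$ nearest to
$x_{m+1}$ to the origin, so that $v(0)=0$ and $|x_{m+1}|=\rho_m$. Take $\chi\in C_c^\infty(B(0,2))$
with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Put $\chi_0=1-\chi(2\,\cdot)$, and
$\chi_j=\chi(2^j\,\cdot)-\chi(2^{j+1}\,\cdot)$ for $j\ge1$.

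We begin with two estimates. Let $A_j=\{2^{-j-2}<|x|<2^{2-j}\}$, and let $|\cdot|_{H^\tau(A_j)}$ be
the seminorm of top order. For $j\ge1$, scaling gives
$\|\chi_ju\|^2\le C|u|_{H^\tau(A_j)}^2+C4^{j\nu}\sup_{A_j}|u|^2$. The annuli have bounded overlap, so
\eqref{eq:besov} implies
\begin{equation}\label{eq:hardy}
\sum_{j\ge0}\|\chi_ju\|^2\le C\|u\|^2\qquad\text{if }u(0)=0 .
\end{equation}
In particular, the numbers $a_j=\|\chi_jv\|$ satisfy $\sum_ja_j^2\le C$. Next, Poincar\'e's inequality
gives $\|\chi_jv\|_{L^2}\le C2^{-j\tau}a_j$. For $i\ge j+3$ the supports of $\chi_i$ and $\chi_j$ are
at distance at least $2^{-j-2}$. By \ref{M2} and Young's inequality,
\begin{equation}\label{eq:orth}
|\langle\chi_iv,\chi_jv\rangle|\le C\,2^{-\tau|i-j|}a_ia_j ,
\end{equation}
and for $|i-j|\le2$ this is trivial. Hence $v=\sum_j\chi_jv$ converges in $\Hk$.

Let $K$ be the largest integer with $2^{-K-1}\ge\rho_m$. For $0\le J\le K$, the function
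$u_J=\sum_{j\le J}\chi_jv$ vanishes on $X_{m+1}$, and so it is orthogonal to $v$. By \eqref{eq:orth},
\[
\|u_J\|^2=-\sum_{j\le J<i}\langle\chi_iv,\chi_jv\rangle\le C\sum_{i\ge0}2^{-\tau|i-J|}a_i^2 .
\]
We have $\chi_ju_J=\chi_jv$ for $j<J$. Applying \eqref{eq:hardy} to $u_J$, we get
\[
\sum_{j\le J}a_j^2\le C\sum_{i\ge0}2^{-\tau|i-J|}a_i^2\qquad(0\le J\le K).
\]
Let $1<\lambda<2^{\tau/2}$. Multiply by $\lambda^{K-J}$ and sum over $J$. With
$S=\sum_{j\le K}\lambda^{K-j}a_j^2$ this gives
\[
\frac{S-C}{\lambda-1}\le C(S+1),
\]
where $C$ does not depend on $\lambda$. For $\lambda$ close enough to one, it follows that $S\le C$.
By \eqref{eq:orth}, $\|u_J\|^2\le C\sum_{j\le J}a_j^2\le C\lambda^{J-K}$. By \eqref{eq:besov},
$\|v-u_J\|_\infty\le C2^{-J\nu}$. Take $v''=u_J$ with $J=K-\lfloor\log_2\Lambda\rfloor\ge0$.
\end{proof}

Lemma \ref{lem:data} bounds a weighted mean of the later errors by the present error. As in
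Gehring's lemma \cite{Gehring}, such an inequality improves itself to a power law.

\begin{theorem}\label{th:matpos}
For the Mat\'ern kernel with $0<\nu<1$ there is $\kappa=\kappa(\nu,d)\in(0,1]$ such that, on every
compact $\Omega\subset\R^d$,
\[
W_n(1)\le Cn^{-\kappa\tau/d}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\|f\|\le1$ and $e_n>0$. For $0\le m\le n$ put
\[
\alpha_m=\frac{e_m}{p_m},\qquad E_m=\sum_{i=m}^n\alpha_i^2=\|\Pi_{n+1}r_m\|^2,\qquad
Z_m=\sum_{i=m}^np_i^{-2}.
\]
Fix $m<n$ and let $q=Z_{m+1}/Z_m\in(0,1)$. Lemma \ref{lem:data} gives $E_m\le C_1e_m^2Z_m$, while
$\alpha_m^2=(1-q)e_m^2Z_m$. Hence
\begin{equation}\label{eq:smalljump}
E_{m+1}/E_m\le1-(1-q)/C_1 .
\end{equation}

If $q\le1/2$ we need more. By \eqref{eq:newton} and Lemma \ref{lem:decay},
$r_{m+1}=(r_m\mp\alpha_mv')\mp\alpha_mv''$. The bracket vanishes on $X_{m+1}$, and by
\eqref{eq:prho} it is bounded on $\Omega$ by $C\alpha_mp_m\Lambda^\nu$. Also
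$p_m^2Z_{m+1}=q/(1-q)\le2q$. Lemma \ref{lem:data}, applied to the bracket, gives
\[
E_{m+1}^{1/2}\le C\alpha_m\bigl(q^{1/2}\Lambda^\nu+\Lambda^{-\theta}\bigr).
\]
We choose $\Lambda=q^{-1/(2\nu+2\theta)}$ and use $\alpha_m^2\le E_m$ to get
\begin{equation}\label{eq:bigjump}
E_{m+1}/E_m\le Cq^{\theta/(\nu+\theta)} .
\end{equation}

There is $q_0\le1/2$ such that \eqref{eq:bigjump} is at most $q^{\theta/(2\nu+2\theta)}$ for
$q\le q_0$. For $q\ge q_0$ we have $1-q\ge q_0\log(1/q)$, so \eqref{eq:smalljump} is at most
$q^{q_0/C_1}$. Thus $E_{m+1}/E_m\le(Z_{m+1}/Z_m)^\kappa$ in all cases, for some $\kappa\in(0,1]$.
Multiplying over $m$ and using $E_0\le1$ and $p_n\le1$, we find
\[
e_n^2=p_n^2E_n\le p_n^2\,(p_n^{-2}/Z_0)^\kappa\le Z_0^{-\kappa}.
\]
For $r\le1$, the points $x_{i+1}$ with $\rho_i\ge r$ are $r$-separated, so there are at most
$Cr^{-d}$ of them. Hence at least half of the indices $i\le n$ have $\rho_i\le Cn^{-1/d}$. By
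\eqref{eq:prho}, $Z_0\ge cn^{1+2\nu/d}=cn^{2\tau/d}$.
\end{proof}

\subsection{Location of the maxima of the residual}

For the lower bounds we must know where the algorithm can place its points. We start with a
Caccioppoli inequality.

\begin{lemma}\label{lem:cacc}
Let $N=\lceil\tau\rceil$, and let $\eta$ be a smooth real function whose derivatives of positive
order are bounded. Assume that $u\in\Hk$, that $Lu$ has compact support, and that
$\langle u,\eta^{2N}u\rangle=0$. Then $\|\eta^Nu\|\le C_\eta\|u\|_{L^2}$.
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Outside a compact set, $u$ and its derivatives decay exponentially. So
$b_j=\|\eta^ju\|_{H^{\tau-N+j}}$ is finite for $0\le j\le N$. Put $L_0=L$ and $L_{j+1}=[\eta,L_j]$.
Then $L_j$ is a pseudodifferential operator of order $2\tau-j$, and
$\eta^NL=\sum_j\binom NjL_j\eta^{N-j}$. Thus
\[
0=(\eta^NLu,\eta^Nu)=\|\eta^Nu\|^2+\sum_{j=1}^N\binom Nj(L_j\eta^{N-j}u,\eta^Nu),
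\]
which gives $b_N\le C\max_{j<N}b_j$. For $0<j<N$ and $M=(1-\Delta)^{\tau-N+j}$ we also have
\[
b_j^2=(M\eta^{j+1}u,\eta^{j-1}u)+([\eta,M]\eta^ju,\eta^{j-1}u)\le b_{j-1}(b_{j+1}+Cb_j).
\]
So the numbers $B_j=\max_{i\le j}b_i$ satisfy $B_N/B_{N-1}\le C$ and
$B_j/B_{j-1}\le CB_{j+1}/B_j$. Hence $B_N\le CB_0\le C\|u\|_{L^2}$.
\end{proof}

Now let $d\ge2$. The restriction of $k$ to the axis is the univariate Mat\'ern kernel with the same
$\nu$. Its Sobolev order is $s=\nu+1/2$, and we write $L^{(1)}$ for its operator. For a finite signed
measure $\sigma$ on $\R$ we put
\[
U\sigma=\int k(\cdot,(t,0))\,d\sigma(t).
\]
The trace $u^0=u(\cdot,0)$ of $u=U\sigma$ satisfies $L^{(1)}u^0=\sigma$, and its univariate native
norm equals $\|u\|$. The formula in the next proof is the extension formula of Caffarelli--Silvestre
and Stinga--Torrea \cite{CS,ST}.

\begin{lemma}\label{lem:axis}
Let $\nu\ge1$. There is $R_0=R_0(\nu)$ with the following property. Let $u=U\sigma\ne0$, where
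$\sigma=\mu\,dt-\sum_jc_j\delta_{t_j}$ with a finite sum and $\mu\in C_c^\infty(-1,1)$. Assume that
$u^0(t_j)=0$ for all $j$.
\begin{enumerate}[label=\alph*),nosep]
\item All maximizers of $|u|$ on $\R^d$ lie in $[-R_0,R_0]\times\{0\}$.
\item If $\nu>1$, then $|\nabla_yu(t,y)|\le C|y|\,\|(1-\partial_t^2)u^0\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the Fourier transform of \eqref{eq:matern} in $t$, and replace $q$ by $q/(1+\xi^2)$. This gives
\[
u(\cdot,y)=\frac1{\Gamma(s)}\int_0^\infty\e^{-q}q^{s-1}
\exp\Bigl(-\frac{|y|^2}{4q}(1-\partial_t^2)\Bigr)u^0\,dq .
\]
The heat semigroup is a contraction on $L^\infty$. Differentiating in $y$ proves b), since $s>1$. We
also get $|u(t,y)|\le\phi_s(|y|)\|u^0\|_\infty$, so all maximizers lie on the axis.

Let $\eta$ be smooth on $\R$, with $\eta=0$ on $[-1,1]$ and $\eta(t)=|t|$ for $|t|\ge2$. Then
$\int\eta^{2N}u^0\,d\sigma=0$, where $N=\lceil s\rceil$. Lemma \ref{lem:cacc} in dimension one gives,
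for every $R\ge2$,
\[
\|\eta^Nu^0\|_{H^s}\le C\|u^0\|_{L^2}\le CR^{1/2}\|u^0\|_\infty+CR^{-N}\|\eta^Nu^0\|_{L^2}.
\]
For a large fixed $R$ the last term can be absorbed. By the Sobolev embedding,
$|t|^N|u^0(t)|\le C\|u^0\|_\infty$ for $|t|\ge2$. This proves a).
\end{proof}

\subsection{Lower bounds for $\nu\ge1$}

\begin{theorem}\label{th:matneg}
Consider the Mat\'ern kernel with $\nu\ge1$ in dimension $d\ge2$. Assume that the compact set $\Omega$
contains a segment of length $2R_0(\nu)$ whose midpoint is an interior point of $\Omega$. Then there
is $c>0$ such that, for infinitely many $n$,
\[
W_n(1)\ge\begin{cases}c/\log n&\text{if }\nu=1,\\ c&\text{if }\nu>1.\end{cases}
\]
\end{theorem}

\begin{proof}
We may assume that $\Omega$ contains $[-R_0,R_0]\times\{0\}$ and a ball $B(0,3h)$. The construction
has three small parameters. We choose first $\varepsilon$, then $\lambda$, and finally let $w\to0$.
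In Steps 1 to 3, the constants do not depend on $\lambda$ or $w$, and dependence on $\varepsilon$ is
shown by a subscript.

Fix an even function $0\ne\vartheta\in C_c^\infty(-1,1)$ with $\hat\vartheta\ge0$, and let
$\vartheta_*=(-\partial_t^2)^{\lceil s\rceil}\vartheta$. Both functions are positive on some interval
$[-c_0,c_0]$. Put
\[
\mu=\vartheta+w^{-\nu-1}\vartheta_*(\cdot/w),\qquad g=U(\mu\,dt).
\]
Then $\|g\|^2\le C+Cw^{-2\nu}\int|\xi|^{-2s}\hat\vartheta_*(w\xi)^2\,d\xi\le C$. Since
$\hat\mu\ge\hat\vartheta\ge0$, the origin is the only maximizer of $|g|$ on the axis, and hence on
$\R^d$, and $g(0)\ge c$. With a unit vector $\mathbf n\in\R^{d-1}$, define
\[
b=\varepsilon w^\nu,\qquad\rho=\lambda w,\qquad y^*=2\lambda w^\nu\mathbf n,\qquad
x^*=(2\rho,y^*),\qquad B^*=B(x^*,\rho),
\]
and
\[
f=g-b\,\psi^*,\qquad\psi^*=\psi((\cdot-x^*)/\rho).
\]
We have $0\notin B^*\subset B(0,5\rho)$. By \ref{M3}, $\|f\|$ is bounded independently of $w$.

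\emph{Step 1: the points stay on the axis until one enters $B^*$.} For small $w$ we have $g>0$ on
$B^*$ by \eqref{eq:GN}, and $b<g(0)$. So $x_1=0$. Assume that $i\ge1$ and that $X_i$ lies on the axis
and misses $B^*$. Then $r_i=u_i-b\psi^*$ with $u_i=g-\Pi_ig$. By Lemma \ref{lem:axis}, the value
$a_i=\|u_i\|_\infty$ is attained in $\Omega$. As $u_i(0)=0$, \eqref{eq:GN} gives
\begin{equation}\label{eq:small}
\sup_{B^*}|u_i|\le C\,a_i^{1-\frac1{2\nu}}\,b^{\frac1{2\nu}}\,(\lambda\varepsilon^{-1/\nu})^{1/2}
\le\tfrac1{20}\max\{a_i,b\},
\end{equation}
provided that $\lambda$ is small in terms of $\varepsilon$.

Suppose that $x_{i+1}\notin B^*$. Then
$a_i\ge e_i\ge|r_i(x^*)|\ge b-\frac1{20}\max\{a_i,b\}$, so $a_i\ge b/2$. By \eqref{eq:small}, the
maximizers of $|u_i|$ lie outside $B^*$, where $r_i=u_i$. Thus $x_{i+1}$ is one of them, and it lies
on the axis. By \eqref{eq:GN},
\begin{equation}\label{eq:sep}
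\dist(x_{i+1},X_i)\ge c\,a_i^{1/\nu}\ge c_\varepsilon w .
\end{equation}
This can happen only finitely often. So there is a first $n\ge1$ with $x_{n+1}=(t,y)\in B^*$.

If $a_n>2b$, then \eqref{eq:small} gives $|r_n|<a_n$ on $B^*$, while $|r_n|=a_n$ somewhere in
$\Omega\setminus B^*$. This is impossible. Hence $a_n\le2b$ and $|u_n|\le b/10$ on $B^*$. Comparing
with the point $x^*$, we obtain
\begin{equation}\label{eq:top}
|r_n(x_{n+1})|\ge\tfrac9{10}b,\qquad\psi^*(x_{n+1})\ge\tfrac45 .
\end{equation}

\emph{Step 2: by then the axis is well resolved.} Let $I\subset(-1,1)$ be an open interval without
nodes of $X_n$, on which $\mu\ge m>0$. Let $\zeta$ be the univariate bump $\psi$ rescaled to $I$. By
\ref{M3},
\[
c\,m|I|\le\int\zeta\mu=\int u_n^0\,L^{(1)}\zeta\le Cb\,|I|^{-2\nu},
\qquad\text{so}\qquad m|I|^{2\nu+1}\le C\varepsilon w^\nu .
\]
On $[c_0/2,c_0]$ we have $\mu\ge c$, so the gaps there have length at most $Cw^{1/3}$. Therefore
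\begin{equation}\label{eq:nlarge}
n\ge cw^{-1/3}.
\end{equation}
On $[-c_0w,c_0w]$ we have $\mu\ge cw^{-\nu-1}$, so the gaps there have length at most
$C\varepsilon^{1/(2\nu+1)}w$. We fix $\varepsilon$ so small that this interval contains at least
$\lceil s\rceil$ nodes.

On $[-w,w]$, a function of unit norm in $H^s(\R)$ differs uniformly by at most $Cw^\nu$ from a
polynomial of degree less than $\lceil s\rceil$ \cite{DS}. If the function vanishes at the nodes,
then by \eqref{eq:sep} the polynomial is bounded by $C_\varepsilon w^\nu$ on $[-w,w]$. As
$|t|\le3\rho\le w$, we conclude that
\begin{equation}\label{eq:Psmall}
P_n(t,0)\le C_\varepsilon w^\nu .
\end{equation}

\emph{Step 3: the distance of $x_{n+1}$ from the axis.} We claim that
\begin{equation}\label{eq:offset}
\lambda w^\nu\le|y|\le4\lambda w^\nu .
\end{equation}
For $\nu=1$ this holds on all of $B^*$, because $|y^*|=2\rho$. Let $\nu>1$, and write $u_n=U\sigma$
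with $\sigma=\mu\,dt-\sum_jc_j\delta_{t_j}$. Test $\sigma$ with a bump $\zeta$ of width
$c_\varepsilon w$ centered at $t_j$. By \eqref{eq:sep} and \ref{M3},
\[
|c_j|\le\int|\mu|\zeta+\|u_n\|\,\|\zeta\|\le C_\varepsilon w^{-\nu}.
\]
Hence $|\sigma|(I)\le C_\varepsilon w^{-\nu}$ for every interval $I$ of length $w$.

We split $(1-\partial_t^2)u_n^0$ with the Fourier multiplier $\chi(w\xi)$, where
$\chi\in C_c^\infty(\R)$ equals one on $[-1,1]$. The low frequency part is bounded by
$Cw^{-2}a_n\le Cw^{\nu-2}$. The high frequency part is $K*\sigma$, where $\hat K$ is a fixed multiple
of $(1+\xi^2)^{1-s}(1-\chi(w\xi))$. Since $\nu>1$, we have $\|\hat K\|_{L^1}\le Cw^{2\nu-2}$ and
$\|\hat K''\|_{L^1}\le Cw^{2\nu}$. So $|K(t')|\le Cw^{2\nu-2}(1+|t'|/w)^{-2}$, and
$\|K*\sigma\|_\infty\le C_\varepsilon w^{\nu-2}$. Lemma \ref{lem:axis} now gives
\[
|\nabla_yu_n(t,y)|\le C_\varepsilon w^{\nu-2}|y| .
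\]
The point $x_{n+1}$ is interior to $\Omega$, so it is a critical point of $r_n$. By \eqref{eq:top} it
lies where $\psi^*$ is quadratic. Therefore
\[
|y-y^*|=\frac{\rho^2}{2b}\,|\nabla_yu_n(t,y)|\le C_\varepsilon\lambda^2|y|\le\tfrac12|y|
\]
for small $\lambda$. This proves \eqref{eq:offset}.

\emph{Step 4: conclusion.} From here on $\varepsilon$ and $\lambda$ are fixed. The points $z_\pm$ of
Lemma \ref{lem:step} lie in $B(0,2h)\setminus B^*$, where $f=g$ is even in the second variable. By
that lemma, \eqref{eq:top}, \eqref{eq:Psmall} and \eqref{eq:offset},
\[
e_{n+1}\ge\frac{c\,w^{2\nu}}{w^{2\nu}+1-\phi(|y|)} .
\]
By \ref{M1}, this is at least $c$ if $\nu>1$, and at least $c/\log(1/w)$ if $\nu=1$. By
\eqref{eq:nlarge}, $n\to\infty$ as $w\to0$, and $\log(1/w)\le C\log n$. It remains to normalize $f$.
\end{proof}

\begin{cor}
Let $d\ge2$ and let $\Omega\subset\R^d$ be compact with interior points. For each $\nu>0$ and all
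sufficiently large shape parameters, the worst-case error $W_n(1)$ of the Mat\'ern kernel decays at
some algebraic rate if and only if $\nu<1$, that is, $\tau<d/2+1$.
\end{cor}

\begin{rem}[Other norms]
For $\nu>1$, the residuals $r_{n+1}$ in the last proof are uniformly H\"older continuous, and they are
of order one at a point of $B(0,2h)$. So they are of order one in every $L^p(\Omega)$,
$1\le p\le\infty$. In particular, the $L^p$ bound for $f$-greedy that is displayed at the end of
\cite[Section 5.2]{WSH} has to be read for the best iterate of a block.
\end{rem}

\section{An example with a fixed target}\label{sec:example}

For a fixed target we have $e_n\to0$, so the errors cannot return to order one infinitely often. They
can, however, return infinitely often above the rate of $P$-greedy. No condition on the shape
parameter is needed here.

\begin{theorem}\label{th:fixed}
Consider the Mat\'ern kernel with $\nu\ge1$ and $\tau\in\mathbb N$, on a compact set
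$\Omega\subset\R^d$ with interior points, $d\ge1$. There is $f\in\Hk$ whose $f$-greedy errors satisfy
\[
e_n\ge n^{-\frac\tau d\left(1-\frac1\nu\right)}(\log n)^{-2}\qquad\text{for infinitely many }n .
\]
\end{theorem}

The exponent is smaller than the exponent $\nu/d$ of $P$-greedy exactly when $d(\nu-1)<2\nu$. This
always holds for $d\le2$, and it holds for $\nu=3/2$ and $\nu=5/2$ when $d=3$. For $\nu=1$ the
exponent is zero.

\begin{proof}
Since $\tau$ is an integer, $L$ is local, and functions with disjoint supports are orthogonal. We may
assume $B(0,2\rho_0)\subset\Omega$ for some $\rho_0\le1/2$. Fix disjoint open cubes $Q_1,Q_2,\dots$ in
$B(0,2\rho_0)\setminus B(0,\rho_0)$ and a unit vector $\mathbf n$. The radii $\rho_1>\rho_2>\dots$ are
chosen inductively, each one small in terms of $j$ and $\rho_{j-1}$. Constants $c_j,C_j$ depend on
$j$ and $\rho_{j-1}$, but not on $\rho_l$ for $l\ge j$. With a large constant $C_*$, put
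\[
b_j=2^{-j}\rho_j^\nu,\qquad h_j^\tau=C_*b_j<1,\qquad
\varphi_j=b_j\,\psi\Bigl(\frac{\cdot-2\rho_j\mathbf n}{\rho_j}\Bigr),\qquad
\gamma_j=h_j^\tau\sum_z\psi\Bigl(\frac{\cdot-z}{h_j}\Bigr).
\]
The last sum runs over a maximal family of disjoint balls $B(z,h_j)\subset Q_j$. All these bumps have
disjoint supports. By \ref{M3}, $\|\varphi_j\|\le C2^{-j}$ and $\|\gamma_j\|^2\le C|Q_j|$. Hence
\[
f=k(\cdot,0)-\sum_{j\ge1}(\varphi_j+\gamma_j)\in\Hk .
\]
We have $f(0)=1$ and $|f|<1$ elsewhere, so $x_1=0$.

Fix $j$. Let $g=f+\sum_{l\ge j}\varphi_l$, and for $i\ge1$ put $u_i=g-\Pi_ig$ and
$a_i=\|u_i\|_{L^\infty(\Omega)}$. On $B(0,\rho_{j-1})$ we have $g=k(\cdot,0)$. Take cutoffs
$\eta,\tilde\eta$ supported in this ball, with $\eta=1$ near $0$ and $\tilde\eta=1$ near the support
of $\eta$. With $N=\tau$, locality gives
\[
\langle\tilde\eta u_i,\eta^{2N}\tilde\eta u_i\rangle=\langle u_i,\eta^{2N}u_i\rangle
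=\langle g,\eta^{2N}u_i\rangle=u_i(0)=0 .
\]
Lemma \ref{lem:cacc}, applied to $\tilde\eta u_i$, yields $\|\eta^Nu_i\|\le C_ja_i$. By \eqref{eq:GN}
there is a ball $B_j=B(0,H_j)\subset B(0,\rho_{j-1})$, depending only on $\rho_{j-1}$, on which
$|u_i|\le a_i/20$ for all $i\ge1$. We require $6\rho_j\le H_j$.

As long as $X_i\cap B_j=\{0\}$, we have $r_i=u_i-\sum_{l\ge j}\varphi_l$. The value $a_i$ is attained
outside $B_j$, so $a_i\le e_i$. Evaluating $r_i$ at $2\rho_j\mathbf n$ gives $e_i\ge b_j-e_i/20$. By
\eqref{eq:newton}, $\sum_ie_i^2\le\|f\|^2$. So there is a first $n\ge1$ with $x_{n+1}\in B_j$, and
\[
\tfrac{19}{21}b_j\le\tfrac{19}{20}e_n\le\sum_{l\ge j}\varphi_l(x_{n+1})\le b_j .
\]
Since $b_l\le b_j/2$ for $l>j$, the point $x_{n+1}$ lies in the support of $\varphi_j$. Also
$b_j/2\le e_n\le2b_j$.

Next, each ball $B(z,h_j)$ contains a node of $X_n$. Otherwise $\zeta=\psi((\cdot-z)/h_j)$ vanishes
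on $X_n$, and \ref{M3} gives
\[
c\,h_j^{\tau-2\nu}\le h_j^\tau\|\zeta\|^2=|\langle f,\zeta\rangle|=|\langle r_n,\zeta\rangle|
\le e_n\|L\zeta\|_{L^1}\le Cb_jh_j^{-2\nu},
\]
which is false for large $C_*$. Thus $n\ge c_j\rho_j^{-\nu d/\tau}$.

Finally, $\zeta(x)=(x\cdot\mathbf n)\,\psi(x/H_j)$ vanishes on $X_n$, and
$\zeta(x_{n+1})\ge3\rho_j/4$. By \eqref{eq:newton},
\[
\frac{e_n\,\zeta(x_{n+1})}{p_n^2}=|\langle r_n-r_{n+1},\zeta\rangle|
\le(e_n+e_{n+1})\|L\zeta\|_{L^1}.
\]
Since $0\in X_n$, \ref{M1} gives $p_n^2\le C\rho_j^2\log(1/\rho_j)$. For small $\rho_j$ it follows that
\[
e_{n+1}\ge\frac{c_j\,\rho_j^{\nu-1}}{\log(1/\rho_j)}
\ge\frac{c_j\,n^{-\frac\tau d\left(1-\frac1\nu\right)}}{\log n}.
\]
If $\rho_j$ is small enough, then $n\ge j$ and $c_j\log n\ge1$. This proves the bound at the index
$n+1$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

The minimum in the known error bounds for $f$-greedy reflects a real property of the algorithm. In
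dimension $d\ge2$ no estimate $\|f-s_n\|_{L^\infty(\Omega)}\le\epsilon_n\|f\|$ with $\epsilon_n\to0$
exists for the Gaussian kernel on a convex body. The same holds for Mat\'ern kernels with $\nu>1$ on
the domains of Theorem \ref{th:matneg}. Such estimates do exist for the Gaussian kernel on convex
bodies when $\beta<1$, and for Mat\'ern kernels when $\nu<1$. In practice, $f$-greedy should thus be
stopped by a tolerance on the residual, or it should return its best iterate. In both cases the rates
of \cite{WSH,SWH} apply.

Several questions are not settled here. We do not know whether the $f$-greedy errors of one fixed
target can decay arbitrarily slowly for these kernels, nor whether the long segment in Theorem
\ref{th:matneg} is needed. The best exponent in Theorem \ref{th:matpos} is unknown, and for $\nu=1$
we have only a lower bound. The last iterate also remains to be studied for Mat\'ern kernels with
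$0<\beta<1$, and for both families with $\beta>1$.

\end{document}
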